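\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,mathtools,amsthm}

\theoremstyle{definition}
\newtheorem{remark}{Remark}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{proofsketch}{Proof sketch}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of the PAC-Bayesian Bound on Channel-Induced Degradation in Edge Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A neural network (NN) that is split across a wireless link is trained on one channel realization and used on another. He, Yu, and Zhu bounded the resulting wireless generalization error by a channel term plus a sampling term, taking the latter from an existing PAC-Bayesian theorem. In this paper, we give a short, self-contained proof of their bound, with the same constants. We split the error at the empirical risk of the deployed NN, whose channel layer is independent of the learned weights. Jensen's inequality turns each part into a linear estimate in a scalar parameter. Evaluating the first estimate at one point gives the channel term, and integrating the second gives the sampling term. The same argument proves more: the mutual information can be subtracted from the sampling term, the training channel may depend on the data, and only the lower tail of the loss needs to be sub-Gaussian.
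\end{abstract}

\section{Introduction}
In edge inference, a device evaluates the first layers of a neural network (NN) and a server evaluates the rest, with a wireless link between them \cite{edge-inference}. Training can simulate this link, as in deep joint source-channel coding \cite{DeepJSCC}, but it cannot anticipate the fading and noise met after deployment. A guarantee for the deployed NN must therefore account for both new data and a new channel.

He, Yu, and Dai \cite{HYD} bounded the average effect of the channel by a mutual information. He, Yu, and Zhu \cite{HYZ} then treated the channel as a random layer of the NN and obtained a high-probability bound that covers both effects. Theirs is the only proof of that bound known to us. It splits the error at the population risk of the training-phase NN and handles the channel part with the Donsker--Varadhan formula. For the other part, it invokes the PAC-Bayesian bound of Hellstr\"om and Durisi \cite{HD,book}, which in turn rests on an exponential moment bound for the square of a sub-Gaussian variable \cite[Thm.~2.6]{Wainwright}.

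Our argument draws on two established techniques. The first is the proof of the transportation lemma \cite[Ch.~4]{BLM}, which is also used in \cite{XR,HYD,HYZ}. The second is the method of mixtures \cite{Robbins,PLS}, in which the free parameter of an exponential inequality is integrated out. Kuzborskij and Szepesv\'ari \cite{KS} brought it to PAC-Bayesian analysis, and we follow them in changing measure before integrating. Chugg, Wang, and Ramdas \cite{CWR} give a related Gaussian-mixture bound for sub-Gaussian losses.

Our contribution is a direct route from these techniques to the main theorem of \cite{HYZ}. We split the error at the \emph{empirical} risk of the \emph{deployed} NN. The channel part is then an average over the $n$ training points. The sampling part involves neither the training channel nor its coupling to the weights. Both are bounded using only Jensen's inequality, Markov's inequality, and completion of a square, and the resulting statement is stronger than the original.

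\section{Problem Formulation}
\label{sec:problem}
We recall the model of \cite{HYZ} in lighter notation.

\subsection{System Model and Augmented Network}
The training set $S=(Z_1,\dots,Z_n)$ has $n\geq2$ independent entries with law $P_Z$ on $\mathcal{Z}$. The augmented NN has weights $w=(\tilde{w},c)\in\mathcal{W}$. Here $\tilde{w}\in\tilde{\mathcal{W}}$ collects the learnable weights. The component $c$, written $w^{(l_0)}$ in \cite{HYZ}, is the matrix and bias of an affine layer representing the channel. Both components lie in Euclidean spaces, so conditional densities can be chosen jointly measurable. For a measurable loss $l:\mathcal{W}\times\mathcal{Z}\to[0,\infty)$, put
\begin{equation*}
L(w)\coloneqq\E_{P_Z}[l(w,Z)],\qquad
\hat{L}(w,S)\coloneqq\frac1n\sum_{i=1}^n l(w,Z_i).
\end{equation*}

\subsection{Probabilistic Framework and Wireless Generalization Error}
Training draws $c$ from an artificial channel law $P_{art}$. It then draws $\tilde{w}$ from a law $P_c$ that may depend on both $c$ and $S$. The marginal law of the learned weights is $\mu\coloneqq\int P_c\,P_{art}(dc)$. Deployment keeps $\tilde{w}$ and redraws $c$ from the physical channel law $P_{ch}$. Given $S$, the augmented weights in the two phases thus have laws
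\begin{equation}
P(d\tilde{w},dc)\coloneqq P_c(d\tilde{w})P_{art}(dc),\qquad
P'\coloneqq\mu\otimes P_{ch}.
\end{equation}
In \cite{HYZ}, the laws $P_c$, $\mu$, $P$, and $P'$ are denoted by $P_{\tilde{W}|W^{(l_0)}S}$, $P_{\tilde{W}|S}$, $P_{W|S}$, and $P_{W'|S}$. The wireless generalization error is
\begin{equation}
\Delta\coloneqq\E_{P'}[L(W)]-\E_{P}[\hat{L}(W,S)].
\end{equation}

Let $Q$ be a prior on $\tilde{\mathcal{W}}$, and let $D$ be the Kullback--Leibler divergence. The bounds involve the quantities
\begin{align*}
I_S&\coloneqq\int D(P_c\|\mu)\,P_{art}(dc),&
J&\coloneqq I_S+D(P_{art}\|P_{ch}),\\
\bar{K}&\coloneqq\int D(P_c\|Q)\,P_{art}(dc),&
K&\coloneqq D(\mu\|Q).
\end{align*}
A bound containing an infinite divergence is regarded as vacuously true.

For $\sigma>0$, an integrable random variable $X$ is \emph{$\sigma$-sub-Gaussian} if
\begin{equation}
\label{equ:subG}
\E\big[e^{\lambda(\E[X]-X)}\big]\leq e^{\sigma^2\lambda^2/2}
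\end{equation}
for all $\lambda\in\R$. It is \emph{lower $\sigma$-sub-Gaussian} if \eqref{equ:subG} holds for all $\lambda\geq0$.

\section{Main Results}
\label{sec:main}
We first state the main theorem of \cite{HYZ} and outline the new proof. We then record the stronger statement that this proof gives. Complete proofs are in Appendices \ref{apx:lemma}--\ref{apx:corollary}; Theorem \ref{thm:main} needs only the first two.

\begin{theorem}[{He, Yu, and Zhu \cite[Thm.~1]{HYZ}}]
\label{thm:main}
Let $l(w,\cdot)$ be $\sigma$-sub-Gaussian under $P_Z$ for each $w\in\mathcal{W}$, and let $l(\cdot,z)$ be $\sigma_0$-sub-Gaussian under $P'$ for each $z\in\mathcal{Z}$. Fix $\epsilon\in(0,1)$ and a prior $Q$ that does not depend on $S$. With probability at least $1-\epsilon$ over $S$,
\begin{equation}
\label{equ:main}
\Delta\leq\sqrt{2\sigma_0^2J}
+\sqrt{\frac{2\sigma^2}{n-1}\Big(\bar{K}+\log\frac{\sqrt{n}}{\epsilon}\Big)}.
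\end{equation}
\end{theorem}

\begin{proofsketch}
Write $\Delta=G+\frac1n\sum_iH_i$. Here $G$ is the generalization gap of the deployed NN, and $H_i$ is the increase in expected loss at $Z_i$ caused by redrawing the channel. For $\lambda>0$, Jensen's inequality gives
\begin{equation*}
e^{\lambda H_i-J}\leq e^{\sigma_0^2\lambda^2/2},\qquad
\E_S\big[e^{\lambda G-K}\big]\leq e^{\sigma^2\lambda^2/(2n)}.
\end{equation*}
In the first estimate, take $\lambda=H_i/\sigma_0^2$. Multiply the second by $e^{-\sigma^2\lambda^2/(2(n-1))}$ and integrate over $\lambda$. This compares the areas under two bell curves, one of which is $\sqrt{n}$ times as wide as the other. Markov's inequality and $K\leq\bar{K}$ then give \eqref{equ:main}.
\end{proofsketch}

\begin{remark}
Once its citations are unfolded, the proof in \cite{HYZ} bounds the exponential moment of the squared gap, changes measure in that bound, and uses convexity again to move the square outside the posterior mean. It also needs a second chain rule, for a prior built from $P_{art}$. Here the gap is averaged before any square appears, so the lemma on squared variables and the convexity step for the square are not needed. The Gaussian integration behind that lemma is reduced to one shift and one rescaling of $\lambda$. Since the posterior and the prior share the factor $P_{ch}$, their divergence is simply $K$. The inequality $K\leq\bar{K}$ serves only to weaken the result to the form \eqref{equ:main}.
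\end{remark}

\begin{remark}
Each of the two estimates corresponds to a special case of Theorem \ref{thm:main}. If $P_{art}=P_{ch}$ is a point mass, then $J=0$ and \eqref{equ:main} is the one-sided form of the bound in \cite{HD}. Suppose instead that $P_c=Q$ is a fixed point mass and the loss does not depend on $z$. Letting $\sigma\to0$ then gives the transportation inequality between $P_{art}$ and $P_{ch}$. Any self-contained proof has to establish both cases. The simplification offered here is in the route to them, and we claim no novelty for either inequality.
\end{remark}

The proof uses only positive $\lambda$, and its high-probability event does not refer to the training procedure. This gives the following statement with no further estimates.

\begin{theorem}
\label{thm:strong}
Let $l(w,\cdot)$ be lower $\sigma$-sub-Gaussian under $P_Z$ for each $w\in\mathcal{W}$. Fix $\epsilon\in(0,1)$, $Q$, and $P_{ch}$. With probability at least $1-\epsilon$ over $S$, the bound
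\begin{equation}
\label{equ:strong}
\Delta\leq\sqrt{2\sigma_0^2J}
+\sqrt{\frac{2\sigma^2}{n-1}\Big(K+\log\frac{\sqrt{n}}{\epsilon}\Big)}
\end{equation}
holds simultaneously for all $P_{art}$, all kernels $(P_c)$, and all $\sigma_0$ such that $l(\cdot,Z_1),\dots,l(\cdot,Z_n)$ are lower $\sigma_0$-sub-Gaussian under $P'$. Moreover, $K=\bar{K}-I_S$ whenever $\bar{K}<\infty$.
\end{theorem}

Thus \eqref{equ:main} pays for the mutual information $I_S$ in both terms, whereas \eqref{equ:strong} pays for it only in the first. The artificial channel may also be tuned on the training set.

A nonnegative variable with a finite second moment is always lower sub-Gaussian \cite{Maurer}. This fact has been used for PAC-Bayesian bounds in \cite{RKSS}, and here it gives a version of the theorem for heavy-tailed losses.

\begin{corollary}
\label{cor:moments}
Theorem \ref{thm:strong} remains valid when its two tail conditions are replaced by $\E_{P_Z}[l(w,Z)^2]\leq\sigma^2$ for all $w\in\mathcal{W}$ and $\E_{P'}[l(W,Z_i)^2]\leq\sigma_0^2$ for $i=1,\dots,n$.
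\end{corollary}

\section{Conclusion}
We proved the wireless generalization bound of \cite{HYZ} from first principles by splitting the error at the empirical risk of the deployed NN. One linear change-of-measure inequality controls both parts. The argument keeps the original constants, removes the mutual information from the sampling term, and allows data-dependent training channels and heavy-tailed losses.

\appendices

\section{Change of Measure}
\label{apx:lemma}
The following is the elementary direction of the Donsker--Varadhan formula.

\begin{lemma}
\label{lem:jensen}
Let $\rho$ and $\pi$ be probability measures with $D(\rho\|\pi)<\infty$. If $f$ is a real measurable function and $\E_\rho[f]$ exists in $[-\infty,\infty]$, then
\begin{equation*}
e^{\E_\rho[f]-D(\rho\|\pi)}\leq\E_\pi[e^f].
\end{equation*}
\end{lemma}

\begin{proof}
With $r=d\rho/d\pi$, Jensen's inequality gives
\begin{equation*}
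e^{\E_\rho[f-\log r]}\leq\E_\rho[e^f/r]\leq\E_\pi[e^f].
\end{equation*}
When $\E_\rho[f]=\infty$, the first step follows from $e^t\geq t$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}
\label{apx:main}
\begin{proof}
Let $g(w,S)\coloneqq L(w)-\hat{L}(w,S)$ and $m_i\coloneqq\E_{P'}[l(W,Z_i)]$. Then
\begin{equation}
\label{equ:split}
\Delta=\underbrace{\E_{P'}[g(W,S)]}_{G}
+\frac1n\sum_{i=1}^n\underbrace{\big(m_i-\E_P[l(W,Z_i)]\big)}_{H_i}.
\end{equation}
Each term exists as an extended real number, because $l\geq0$ and the $m_i$ are finite. We show that every term has a finite upper bound on a high-probability event, provided that $J,K<\infty$.

\emph{Channel term.} The density of $P$ with respect to $P'$ is $\frac{dP_c}{d\mu}(\tilde{w})\frac{dP_{art}}{dP_{ch}}(c)$, so $D(P\|P')=J$. Apply Lemma \ref{lem:jensen} with $\rho=P$, $\pi=P'$, and $f=\lambda(m_i-l(\cdot,Z_i))$. By \eqref{equ:subG}, we get $\lambda H_i-J\leq\sigma_0^2\lambda^2/2$ for $\lambda>0$. Either $H_i\leq0$, or we may take $\lambda=H_i/\sigma_0^2$. In both cases,
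\begin{equation}
\label{equ:channel}
H_i\leq\sqrt{2\sigma_0^2J}.
\end{equation}

\emph{Sampling term.} Put $\tau\coloneqq\sigma^2/(n-1)$, $a\coloneqq\int_0^\infty e^{-\tau\lambda^2/2}d\lambda$, and
\begin{equation}
\label{equ:F}
F(S)\coloneqq\int_0^\infty\E_{Q\otimes P_{ch}}\big[e^{\lambda g(W,S)}\big]\,e^{-\tau\lambda^2/2}\,d\lambda.
\end{equation}
For each $w$, independence of the $Z_i$ and \eqref{equ:subG} give $\E_S[e^{\lambda g(w,S)}]\leq e^{\sigma^2\lambda^2/(2n)}$. Since $\tau-\sigma^2/n=\tau/n$, exchanging the nonnegative integrals yields
\begin{equation*}
\E_S[F(S)]\leq\int_0^\infty e^{-\tau\lambda^2/(2n)}\,d\lambda=a\sqrt{n}.
\end{equation*}
By Markov's inequality, $F(S)\leq a\sqrt{n}/\epsilon$ with probability at least $1-\epsilon$. Fix such an $S$. Since $D(P'\|Q\otimes P_{ch})=K$, Lemma \ref{lem:jensen} applied inside \eqref{equ:F} gives
\begin{equation*}
\frac{a\sqrt{n}}{\epsilon}\geq\int_0^\infty e^{\lambda G-K-\tau\lambda^2/2}\,d\lambda.
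\end{equation*}
In particular, $G<\infty$. The exponent equals
\begin{equation*}
\frac{G^2}{2\tau}-K-\frac{\tau}{2}\Big(\lambda-\frac{G}{\tau}\Big)^2.
\end{equation*}
If $G>0$, the range $\lambda\geq G/\tau$ alone therefore contributes $a\,e^{G^2/(2\tau)-K}$ to the integral. Hence
\begin{equation}
\label{equ:sampling}
G\leq\sqrt{2\tau\Big(K+\log\frac{\sqrt{n}}{\epsilon}\Big)},
\end{equation}
which also holds if $G\leq0$.

Inserting \eqref{equ:channel} and \eqref{equ:sampling} into \eqref{equ:split} gives \eqref{equ:strong}. Finally, if $\bar{K}<\infty$, then $\frac{d\mu}{dQ}=\int\frac{dP_c}{dQ}P_{art}(dc)$, and Jensen's inequality for $t\log t$ gives $K\leq\bar{K}$. This proves \eqref{equ:main}.
\end{proof}

\section{Proof of Theorem \ref{thm:strong}}
\label{apx:strong}
\begin{proof}
Appendix \ref{apx:main} derives \eqref{equ:strong} on the event $\{F(S)\leq a\sqrt{n}/\epsilon\}$. By \eqref{equ:F}, this event does not depend on $P_{art}$, $(P_c)$, or $\sigma_0$. The derivation uses \eqref{equ:subG} only for $\lambda\geq0$, and it uses the condition under $P'$ only at $Z_1,\dots,Z_n$.

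The last assertion is the standard compensation identity. Suppose $\bar{K}<\infty$, so that $K<\infty$, and write $r_c=dP_c/dQ$ and $r=d\mu/dQ$. The set $\{r=0\}$ is $\mu$-null, hence $P_c$-null for $P_{art}$-almost every $c$. For those $c$ we have $dP_c/d\mu=r_c/r$. Taking the expectation of $\log(r_c/r)=\log r_c-\log r$ under $P$ gives $I_S=\bar{K}-K$.
\end{proof}

\section{Proof of Corollary \ref{cor:moments}}
\label{apx:corollary}
\begin{proof}
Let $X\geq0$ satisfy $\E[X^2]\leq s^2$, and let $\lambda\geq0$. Since $e^{-t}\leq1-t+t^2/2$ for $t\geq0$,
\begin{equation*}
\E[e^{-\lambda X}]\leq1-\lambda\E[X]+\frac{s^2\lambda^2}{2}
\leq e^{-\lambda\E[X]+s^2\lambda^2/2}.
\end{equation*}
Thus $X$ is lower $s$-sub-Gaussian, and the two moment conditions imply the hypotheses of Theorem \ref{thm:strong}.
\end{proof}

\end{document}
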